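# A Short Proof of the Complexity of Level-Set Methods for Finite-Sum Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex programs whose objective and constraints are averages of losses of linear predictions, with $n$ data points in dimension $d$. Lin, Ma and Yang (2018) constructed an affine-minorant oracle with which two level-set methods solve such programs in expected time $\tilde O(nd+(n+d)/\varepsilon^2)$, one of them along a feasible path. We give an elementary proof of this bound. Once the vector of predictions is made a separate variable, an exact cutting plane costs only $O(n)$. The gap certified by the averaged planes is then at most the sum of three regrets of projected stochastic gradient descent. The proof uses no conjugates, Bregman divergences, regularization or variance reduction. It covers all finite convex losses and removes the logarithmic factors from the oracle's complexity. A separate appendix proves the bound for the original oracle as well.

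## 1. Introduction

Many learning tasks minimize one empirical risk while keeping others below given thresholds. They take the form

$$f^*:=\min_{x\in\mathcal X}f_0(x)\quad\text{s.t.}\quad f_i(x)\le r_i,\quad i=1,\dots,m,\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ and

$$f_i(x)=\frac1{n_i}\sum_{j=1}^{n_i}\phi_{ij}(\xi_{ij}^\top x),\qquad i=0,\dots,m.$$

Neyman–Pearson classification is an example with $m=1$, in which $f_0$ and $f_1$ are convex surrogates of the two error rates. We work under two assumptions.

**Assumption 1.** Some $x\in\mathcal X$ has $f_i(x)<r_i$ for all $i\ge1$.

**Assumption 2.** The set $\mathcal X$ is convex and compact, and each $\phi_{ij}:\mathbb R\to\mathbb R$ is convex.

Let $n=\sum_i n_i$, and let $A$ be the $n\times d$ matrix with rows $\xi_{ij}^\top/n_i$. Fix a subgradient selection $\phi_{ij}'$ for each loss. With $\|\cdot\|$ the Euclidean norm, define

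$$M^2:=\|A\|_{\max}^2:=\max\Big\{d\max_k\|A_{:k}\|^2,\ n\max_l\|A_{l:}\|^2\Big\},$$

$$R:=\max_{x\in\mathcal X}\|x\|,\qquad G^2:=\max_i\sum_{j}\max_{\pm}\ \phi_{ij}'(\pm R\|\xi_{ij}\|)^2 .$$

We assume $MRG>0$, since otherwise every $f_i$ is constant on $\mathcal X$. We charge $O(1)$ for a value or subgradient of one scalar loss, and $O(d)$ for a projection or linear minimization over $\mathcal X$.

The main result of Lin, Ma and Yang (2018), hereafter LMY, is their Theorem 3 together with its consequence for (1). It provides an affine-minorant oracle of expected complexity $\tilde O(nd+(n+d)M^2/z^2)$ at accuracy scale $z$, and hence level-set methods of complexity $\tilde O(nd+(n+d)M^2/\varepsilon^2)$.

**Contributions:**

- We prove these bounds with a simpler oracle (Theorem 3). Its whole analysis, in Appendices B and C, consists of the subgradient inequality, one regret bound, one algebraic identity and Markov's inequality.
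- The result is slightly stronger than that of LMY. The losses need not be smooth or globally Lipschitz, the oracle bound has no logarithms, and its problem-dependent constants are no larger.
- Because Theorem 3 of LMY names a particular algorithm, we also prove the bound for that algorithm, after a necessary correction to its stopping test (Proposition 1). The main proof does not depend on this part.

## 2. Two Level-Set Methods

For a level $r$, put $r_0:=r$ and

$$\mathcal P(r;x):=\max_{0\le i\le m}\,[f_i(x)-r_i],\qquad H(r):=\min_{x\in\mathcal X}\mathcal P(r;x).$$

**Lemma 1.** *$H$ is convex and 1-Lipschitz. It is positive for $r<f^*$, zero at $f^*$, and negative for $r>f^*$.*

Both methods search for this root using the following interface.

**Definition 1** (Aravkin et al., 2016; LMY). Given $r$, $\theta>1$ and $\varepsilon>0$, an *affine-minorant oracle* returns numbers $L,U,S$ and a point $\bar x\in\mathcal X$ such that

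$$\mathcal P(r;\bar x)\le U,\qquad H(r')\ge L+S(r'-r)\quad\text{for all }r',\tag{2}$$

$$\begin{cases}U\le\varepsilon\ \text{ or }\ U\le\theta L&\text{if }r\le f^*,\\ \theta U\le L&\text{if }r>f^*.\end{cases}\tag{3}$$

Its expected cost must be at most $\mathcal C(z)$ for a non-increasing function $\mathcal C$. Here $z=\max\{H(r),\varepsilon\}$ if $r\le f^*$, and $z=|H(r)|$ otherwise.

Condition (2) implies $L\le H(r)\le U$. Each method below stays on one side of $f^*$, so it tells the oracle which line of (3) applies. We write $(L_k,U_k,S_k,x^{(k)})$ for the output at level $r^{(k)}$.

**Algorithm 1** (inexact Newton method; Aravkin et al., 2016). Start with $r^{(0)}<f^*$ and $\theta\in(1,2)$. Return $x^{(k)}$ if $U_k\le\varepsilon$. Otherwise set $r^{(k+1)}=r^{(k)}-L_k/S_k$.

**Algorithm 2** (feasible level-set method; LMY). Start with $r^{(0)}>f^*$ and $\theta>1$. Return $x^{(k)}$ if $L_k\ge\varepsilon S_k$. Otherwise set $r^{(k+1)}=r^{(k)}+U_k/2$.

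**Theorem 1.** *Let $\Delta=|r^{(0)}-f^*|$.*

*(a) Algorithm 1 returns $x$ with $f_0(x)\le f^*+\varepsilon$ and $f_i(x)\le r_i+\varepsilon$ for $i\ge1$. Every oracle call has $z\ge\varepsilon$. With $C_0=\max\{|S_0|\Delta,L_0\}$, the number of calls is at most*

$$\max\Big\{\log_{2/\theta}\frac{4C_0}{\theta\varepsilon},\ 2\Big\}.$$

*(b) Every $x^{(k)}$ in Algorithm 2 is feasible, and the returned point has $f_0(x)\le f^*+\varepsilon$. With $\beta=|H(r^{(0)})|/\Delta\in(0,1]$, every call has*

$$z\ge\frac{\beta|H(r^{(0)})|}{2\theta(1+\Delta/\varepsilon)},$$

*and the number of calls is at most*

$$2+\frac{2\theta}\beta\ln\Big(\frac{2\theta}\beta\max\Big\{\frac\Delta\varepsilon,1\Big\}\Big).$$

This is Theorem 1 of LMY, with an additive 2 in (b) for rounding and the last call. Appendix A gives the standard proofs for completeness.

## 3. Oracles for Level-Set Methods

### 3.1. Challenges with Cheap Lower Bounds

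The minorant in (2) must hold with certainty, yet an iteration may spend only $O(n+d)$. An exact cutting plane of $\mathcal P(r;\cdot)$ at a point $x$ costs $O(nd)$, and a sampled plane need not be a lower bound.

LMY resolve this by dualizing every loss. The resulting perspective functions need a special Bregman divergence, whose strong convexity in turn needs a bound on the dual iterates. They solve the saddle-point problem by a stochastic variance-reduced gradient (SVRG) method, which adds regularization, a linear convergence theorem and a continuation scheme. We avoid this chain by leaving the losses undualized.

### 3.2. The Proposed Solution: Cutting Planes in Prediction Space

For $s=(s_{ij})\in\mathbb R^n$, define

$$\Phi_i(s):=\frac1{n_i}\sum_j\phi_{ij}(n_is_{ij}),\qquad \Phi(r;s):=\max_{0\le i\le m}\,[\Phi_i(s)-r_i],$$

so that $\mathcal P(r;x)=\Phi(r;Ax)$. Let $i(s)$ be the smallest maximizing index. Let $g(s)\in\mathbb R^n$ have entries $\phi_{ij}'(n_is_{ij})$ in block $i=i(s)$ and zeros elsewhere. Both are computed in $O(n)$ time, without reading $A$.

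Since $g(s)\in\partial\Phi_{i(s)}(s)$, we have for all $r'$ and $s'$

$$\Phi(r';s')\ \ge\ \Phi(r;s)+g(s)^\top(s'-s)-\mathbf 1[i(s)=0]\,(r'-r).\tag{4}$$

*This plane is valid whether or not $s$ has the form $Ax$.* We may therefore choose $s$ by a noisy process. Noise affects how tight the planes are, but never their validity.

We keep $s$ in the box $\mathcal S$ below, and a multiplier $q$ for the equation $s=Ax$ in the ball $\mathcal Q$:

$$\mathcal S:=\{s:|s_{ij}|\le R\|\xi_{ij}\|/n_i\},\qquad\mathcal Q:=\{q\in\mathbb R^n:\|q\|\le G\}.$$

By Cauchy–Schwarz, $\|A\|_F\le M$, and the monotonicity of each $\phi_{ij}'$,

$$A\mathcal X\subseteq\mathcal S,\qquad\text{and}\qquad \|s\|\le MR,\quad g(s)\in\mathcal Q\quad\text{for all }s\in\mathcal S.\tag{5}$$

### 3.3. Stochastic Subgradient Method for the Subproblem

Algorithm 3 descends in $(x,s)$ and ascends in $q$ on the Lagrangian $\Phi(r;s)+q^\top(Ax-s)$. The symbol $\Pi$ denotes Euclidean projection.

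**Algorithm 3** (input: $r$ and $T$). Take any $x_1\in\mathcal X$ and $s_1=q_1=0$. For $t=1,\dots,T$, put $g_t=g(s_t)$, draw a row $l$ and a column $k$ uniformly, and set

$$\begin{aligned}
x_{t+1}&=\Pi_{\mathcal X}\Big(x_t-\tfrac{2R}{MG\sqrt T}\;nA_{l:}^\top q_{t,l}\Big),\\
s_{t+1}&=\Pi_{\mathcal S}\Big(s_t-\tfrac{MR}{G\sqrt T}\,(g_t-q_t)\Big),\\
q_{t+1}&=\Pi_{\mathcal Q}\Big(q_t-\tfrac{G}{MR\sqrt T}\,(s_t-dA_{:k}x_{t,k})\Big).
\end{aligned}$$

With sums over $t=1,\dots,T$, return

$$\bar x=\frac1T\sum_t x_t,\qquad U=\mathcal P(r;\bar x),\qquad S=-\frac1T\sum_t\mathbf 1[i(s_t)=0],$$

$$L=\min_{x\in\mathcal X}\frac1T\sum_t\big[\Phi(r;s_t)+g_t^\top(Ax-s_t)\big].$$

Each iteration costs $O(n+d)$. The output is formed from running sums, the two products $A\bar x$ and $A^\top\sum_t g_t$, and one linear minimization. A run therefore costs $O(nd+(n+d)T)$.

All three updates are covered by one textbook estimate (Zinkevich, 2003; Nemirovski et al., 2009).

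**Lemma 2.** *Let $\mathcal U$ be a closed convex set on which $\|u\|\le\rho$. Let $u_1\in\mathcal U$ and $u_{t+1}=\Pi_{\mathcal U}(u_t-\eta\hat v_t)$, where $\mathbb E\|\hat v_t\|^2\le\sigma^2$ and $\eta=2\rho/(\sigma\sqrt T)$. Let $v_t$ be the conditional mean of $\hat v_t$ given the history before step $t$. Then*

$$\mathbb E\max_{u\in\mathcal U}\frac1T\sum_{t=1}^T v_t^\top(u_t-u)\le\frac{3\rho\sigma}{\sqrt T}.$$

**Theorem 2.** *The output of Algorithm 3 always satisfies (2), and*

$$\mathbb E[U-L]\le 15\,MRG/\sqrt T .$$

### 3.4. Overall Complexity of Level-Set Methods

**Algorithm 4** (the oracle). For $p=0,1,\dots$, run Algorithm 3 with fresh randomness and $T_p=2^p\min\{n,d\}$. Return the first output that satisfies (3).

**Theorem 3.** *Algorithm 4 stops almost surely and is an affine-minorant oracle with*

$$\mathcal C(z)=O\Big(nd+(n+d)\Big(\frac{\theta}{\theta-1}\Big)^2\frac{R^2G^2\|A\|_{\max}^2}{z^2}\Big),$$

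*where the implied constant is absolute.*

Our oracle has $|S|\le1$, and $L_0\le H(r^{(0)})\le\Delta$ in Algorithm 1, so $C_0\le\Delta$. Both call counts in Theorem 1 thus have deterministic bounds, and we may sum the conditional expected costs of the calls. For fixed $\theta$ and $\varepsilon\le\Delta$, this gives the following.

- Algorithm 1 finds an $\varepsilon$-optimal, $\varepsilon$-feasible point in expected time $\tilde O\big(nd+(n+d)(MRG/\varepsilon)^2\big)$.
- Algorithm 2 has $z\ge\beta^2\varepsilon/(4\theta)$ in every call. It finds an $\varepsilon$-optimal point along a feasible path in expected time $\tilde O\big(\beta^{-1}nd+\beta^{-5}(n+d)(MRG/\varepsilon)^2\big)$.

Only the running time is random. The optimality and feasibility guarantees hold with probability one.

The parameter choices of LMY lead to the same expressions with $G^2$ replaced by a constant $Q\ge2B^2$, where $B$ is their bound on the dual variables. Their notation suppresses this constant, along with $R$ and $\beta$. The next statement, proved in Appendix D, completes the comparison.

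**Proposition 1.** *Suppose, as LMY do, that either every $\phi_{ij}'$ is $1/\gamma$-Lipschitz or every conjugate $\phi_{ij}^*$ has compact domain. Then:*

*(a) $G\le B$.*

*(b) Their SVRG oracle (their Algorithm 5), stopped by the test (3), is an affine-minorant oracle with $\mathcal C(z)=\tilde O(nd+(n+d)\|A\|_{\max}^2/z^2)$.*

For $r>f^*$, the test (3) is the one printed in LMY. For $r\le f^*$, their test also demands $L\ge0$. Appendix D shows that this extra demand can prevent termination.

## 4. Discussion and Related Work

The level function goes back to Lemaréchal et al. (1995). Algorithm 1 and its analysis are due to Aravkin et al. (2016). Algorithm 2 is LMY's variant of the method of Lin, Nadarajah and Soheili (2018).

The closest precedent for our argument is the projection-free method of Asgari and Neely (2022). They duplicate the variable, tie the copies with a multiplier, and bound the objective error by adding regret inequalities. We apply that splitting to $s=Ax$, so that $A$ appears only in a bilinear term and can be sampled.

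Row and column sampling goes back to Grigoriadis and Khachiyan (1995), and we use the distribution of LMY. Lower bounds from averaged planes are the accuracy certificates of Nemirovski et al. (2010). Harchaoui et al. (2015) use linearizations to minorize a level function. Our contribution is the observation that these tools together yield the oracle of Definition 1 at the required cost.

Lin et al. (2019) use stochastic mirror descent inside a feasible level-set method. Their bounds and feasibility hold with high probability, which is weaker than (2). For smooth finite sums, Lu and Xiao (2026) and Gharehmohammadlou and Boob (2026) obtain better dependence on $\varepsilon$ through variance reduction. Their guarantees concern approximate feasibility and expected optimality, so they do not contain the result proved here. We do not claim that the rate $\varepsilon^{-2}$ is the best possible.

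## 5. Conclusion

Cutting planes taken in prediction space are both exact and cheap. Three Euclidean stochastic gradient updates make their average tight, which is enough to obtain the LMY complexity bounds for all finite convex losses.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The function $\mathcal P$ is jointly convex and 1-Lipschitz in $r$, so $H$ is convex and 1-Lipschitz. By compactness, $H(r)\le0$ exactly when $r\ge f^*$, and continuity gives $H(f^*)=0$. If $r>f^*$, moving an optimal point slightly toward a strictly feasible one makes $\mathcal P(r;\cdot)$ negative. ∎

**Proof of Theorem 1(a).** Suppose $r^{(k)}\le f^*$ and call $k$ is not the last. Then $\theta L_k\ge U_k>\varepsilon$. Taking $r'=f^*$ in (2) gives $S_k<0$ and

$$L_k\le|S_k|(f^*-r^{(k)}).$$

Hence $r^{(k)}<r^{(k+1)}\le f^*$. All levels are therefore at most $f^*$, and the stopping rule gives the claimed accuracy.

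If call $k+1$ is not the last either, its minorant evaluated at $r^{(k)}$ gives

$$\theta L_k\ge H(r^{(k)})\ge L_{k+1}+|S_{k+1}|L_k/|S_k|.$$

Dividing by $L_k$ and applying the AM–GM inequality yields $L_{k+1}|S_{k+1}|\le(\theta/2)^2L_k|S_k|$. So every non-final call satisfies

$$(\varepsilon/\theta)^2<L_k^2\le L_k|S_k|\Delta\le(\theta/2)^{2k}C_0^2 .$$

Thus $k+2<\log_{2/\theta}(4C_0/(\theta\varepsilon))$ for every non-final $k$, which bounds the number of calls. ∎

**Proof of Theorem 1(b).** Let $\Delta_k=r^{(k)}-f^*$, and suppose $0<\Delta_k\le\Delta$. Lemma 1 and the oracle give

$$\beta\Delta_k\le-H(r^{(k)})\le\Delta_k,\qquad \theta U_k\le L_k\le H(r^{(k)})\le U_k .$$

So $U_k<0$ and $x^{(k)}$ is feasible. Also $|L_k|\le\theta\Delta_k$ and

$$\Delta_k/2\le\Delta_{k+1}\le\Big(1-\frac\beta{2\theta}\Big)\Delta_k,$$

which continues the induction. At the last call, $H(r^{(k)}-\varepsilon)\ge L_k-\varepsilon S_k\ge0$, so $f_0(x^{(k)})<r^{(k)}\le f^*+\varepsilon$.

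At any other call, $S_k>L_k/\varepsilon$, and (2) at $r'=r^{(0)}$ gives $H(r^{(0)})\ge L_k(1+\Delta/\varepsilon)$. Therefore

$$\Delta e^{-k\beta/(2\theta)}\ge\Delta_k\ge\bar\Delta:=\frac{\beta\Delta}{\theta(1+\Delta/\varepsilon)}.$$

This bounds $k$ as claimed. It also shows that every call, including the last, has $\Delta_k\ge\bar\Delta/2$ and hence $z\ge\beta\bar\Delta/2$. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** For $u\in\mathcal U$, nonexpansiveness of the projection gives

$$2\eta\,\hat v_t^\top(u_t-u)\le\|u_t-u\|^2-\|u_{t+1}-u\|^2+\eta^2\|\hat v_t\|^2.$$

Sum over $t$ and put $e_t=v_t-\hat v_t$. Then

$$\max_{u\in\mathcal U}\sum_t v_t^\top(u_t-u)\le\frac{2\rho^2}\eta+\frac\eta2\sum_t\|\hat v_t\|^2+\rho\Big\|\sum_t e_t\Big\|+\sum_t e_t^\top u_t .$$

The $e_t$ are martingale differences, so the last sum has mean zero and $\mathbb E\|\sum_t e_t\|^2\le T\sigma^2$. Each of the first three terms thus has mean at most $\rho\sigma\sqrt T$. ∎

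**Proof of Theorem 2.** Take $s=s_t$ and $s'=Ax$ in (4), average over $t$, and minimize over $x\in\mathcal X$. This gives $H(r')\ge L+S(r'-r)$, so (2) holds.

Let $x^\circ$ attain the minimum defining $L$, and let $q^\circ=g(A\bar x)$. By (5), $Ax^\circ\in\mathcal S$ and $q^\circ\in\mathcal Q$. Inequality (4) with $s=A\bar x$, $s'=s_t$ and $r'=r$ reads

$$U\le\Phi(r;s_t)+q^{\circ\top}(A\bar x-s_t).$$

Average this over $t$ and subtract $L$. The values $\Phi(r;s_t)$ cancel, leaving

$$\begin{aligned}
T(U-L)&\le\sum_t\big[q^{\circ\top}(Ax_t-s_t)+g_t^\top(s_t-Ax^\circ)\big]\\
&=\sum_t(A^\top q_t)^\top(x_t-x^\circ)+\sum_t(g_t-q_t)^\top(s_t-Ax^\circ)+\sum_t(s_t-Ax_t)^\top(q_t-q^\circ).
\end{aligned}$$

The equality holds because all terms containing $q_t$ cancel.

The three sums are the regrets of the three updates. Indeed, given the past, $nA_{l:}^\top q_{t,l}$ and $dA_{:k}x_{t,k}$ have means $A^\top q_t$ and $Ax_t$. Their second moments are

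$$n\sum_l\|A_{l:}\|^2q_{t,l}^2\le M^2G^2,\qquad d\sum_k\|A_{:k}\|^2x_{t,k}^2\le M^2R^2.$$

By (5), Lemma 2 applies with $(\rho,\sigma)$ equal to $(R,MG)$, $(MR,2G)$ and $(G,2MR)$, respectively. Its maximum lies inside the expectation, so random comparison points are allowed. Hence

$$\mathbb E[U-L]\le3(1+2+2)\,MRG/\sqrt T.\qquad∎$$

## Appendix C. Proof of Theorem 3

Every run satisfies (2). Put $\delta:=(1-1/\theta)z$. We first check that $U-L\le\delta$ implies (3).

- If $r\le f^*$ and $U>\varepsilon$, then $z\le U$, so $L\ge U-\delta\ge U/\theta$.
- If $r>f^*$, then $z\le-L$, so $U\le L+\delta\le L/\theta$.

Let $p^*$ be the first $p$ with $T_p\ge T^*:=(60MRG/\delta)^2$. Since $U-L\ge0$, Theorem 2 and Markov's inequality show that each run with $p\ge p^*$ is rejected with probability at most $1/4$. The runs are independent, so the algorithm stops almost surely. Its expected total number of iterations is at most

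$$\sum_{p<p^*}T_p+\sum_{j\ge0}4^{-j}\,2^jT_{p^*}\le3T_{p^*}\le3\min\{n,d\}+6T^*.$$

Finally, $nd\le(n+d)\min\{n,d\}\le2nd$. Run $p$ therefore costs $O((n+d)T_p)$, and the expected total cost is $O(nd+(n+d)T^*)$. ∎

This completes the proof of the main result.

## Appendix D. Proof of Proposition 1

Let $\Theta_i$ have rows $\xi_{ij}^\top$ and columns $\Theta_{ik}$, and let $\psi_i(a)=\sum_j\phi_{ij}^*(a_j)$. LMY choose $B>0$ as follows.

- In the *compact case*, $B\ge\|a\|$ for all $i$ and all $a\in\operatorname{dom}\psi_i$.
- In the *smooth case*, let $x^*$ minimize $\mathcal P(r;\cdot)$, let $a_i^*=(\phi'_{ij}(\xi_{ij}^\top x^*))_j$, and let $a_i^{\rm in}$ be the initial dual block. Then, for all $i$,

$$B\ge\max\Big\{2\|a_i^*\|,\ \frac{8dR}{\gamma}\max_k\|\Theta_{ik}\|,\ 2\|a_i^{\rm in}-a_i^*\|\Big\}.$$

### D.1. Proof of Part (a)

In the compact case, subgradients of $\phi_{ij}$ lie in $\operatorname{dom}\phi_{ij}^*$, so $G\le B$. In the smooth case,

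$$G\le\max_i\big(\|a_i^*\|+2R\|\Theta_i\|_F/\gamma\big)\le B/2+B/4.\qquad∎$$

### D.2. The Original Oracle

We restate Algorithms 4 and 5 of LMY in operator form. A point is $u=(x,y,\alpha)$, where $x\in\mathcal X$, $y$ lies in the simplex of $\mathbb R^{m+1}$, and $\alpha_i=y_ia_i$ with $a_i\in\mathbb R^{n_i}$. Put $c=2(1+B)^2$ and $Q=2(c\ln(m+1)+B^2)$, and define

$$\omega(u)=\frac{\|x\|^2}{2R^2}+\frac1Q\sum_i y_i\big[c\ln((m+1)y_i)+\|a_i\|^2\big],$$

$$\Psi_\lambda(u)=\sum_i y_i\big[\psi_i(a_i)/n_i+r_i\big]+\lambda\omega(u).$$

Terms with $y_i=0$ vanish. Both functions are convex in $u$, as perspectives of convex functions are convex. (LMY print $\ln m$ for the entropy normalization $\ln(m+1)$.) The Bregman divergence of $\omega$ is

$$V(u',u)=\frac{\|x'-x\|^2}{2R^2}+\frac1Q\Big[c\,\mathrm{KL}(y',y)+\sum_i y_i'\|a_i'-a_i\|^2\Big].$$

Let $Fu=(A^\top\alpha,0,-Ax)$, a skew-symmetric operator. For uniform $(l,k)$, let $\hat Fu=(nA_{l:}^\top\alpha_l,0,-dA_{:k}x_k)$. Set

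$$\mathrm{Gap}_\lambda(u)=\max_{u'}\{\Psi_\lambda(u)-\Psi_\lambda(u')+\langle Fu',u\rangle\}.$$

The output attached to $u$ is

$$\bar x=x,\qquad U=\mathcal P(r;x),\qquad L=\min_{x'\in\mathcal X}\alpha^\top Ax'-\Psi_0(u),\qquad S=-y_0 .$$

Since $\phi_{ij}^{**}=\phi_{ij}$, this output satisfies (2), and $U-L=\mathrm{Gap}_0(u)$.

The oracle starts at $u^{\rm in}$ with $y^{\rm in}>0$ and finite $\zeta_0=\mathrm{Gap}_0(u^{\rm in})$. Let $\Lambda^2=R^2QM^2$. Stage $p=0,1,\dots$ uses

$$\lambda=\zeta_0/2^{p+3},\qquad N=24\Lambda^2/\lambda^2,\qquad T=\big\lceil\tfrac43(N+1)\ln\tfrac{18}5\big\rceil,$$

so $N$ is their $12\kappa$. An epoch starts at the current point $u_0$ and makes $T$ steps

$$u_{t+1}=\arg\min_u\big\{\langle Fu_0+\hat F(u_t-u_0),u\rangle+\Psi_\lambda(u)+\lambda NV(u,u_t)\big\}.$$

Before each epoch, the oracle returns if (3) holds, and otherwise moves to the next stage if $\mathrm{Gap}_\lambda\le2\lambda$. As in LMY, a value or proximal map of one $\phi_{ij}^*$ costs $O(1)$.

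To see why the test cannot also demand $L\ge0$, take all losses zero, $m=1$, $r_1=1$ and $r=f^*=0$. Every iterate then has $U=0$ and $L=-y_1<0$.

### D.3. Proof of Part (b)

Step 1 reproves facts used by LMY, including a form of the strong convexity bound of Hoda et al. (2010). Step 2 follows the operator analysis of Palaniappan and Bach (2016) and Shi et al. (2017).

**Step 1: a compact domain.** Let $C_i$ be $\operatorname{dom}\psi_i$ in the compact case, and the ball of radius $B/2$ about $a_i^*$ in the smooth case. Let $\mathcal Z$ be the compact convex set of points with all $a_i\in C_i$. It contains $u^{\rm in}$, and $\|a_i\|\le B$ on it.

In a step, the terms involving $a_i$ share the factor $y_i$. So, regardless of $y$, the new $a_i$ minimizes

$$\psi_i(a)-b^\top a+\tfrac{c_1}2\|a\|^2+\tfrac{c_2}2\|a-a'\|^2,$$

where $c_1,c_2\ge0$, $a'$ is the previous block, and $b=\Theta_ix_0+d\Theta_{ik}(x_{t,k}-x_{0,k})$. The new $y$ is then a softmax and is positive. A step thus costs $O(n+d)$. The maximization in $\mathrm{Gap}_\lambda$, for $\lambda\ge0$, leads to the same block problem with $c_2=0$ and $b=\Theta_ix$.

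If $a'\in C_i$, the minimizer $a$ lies in $C_i$. This is immediate in the compact case. In the smooth case, $\partial\psi_i$ is $\gamma$-strongly monotone, $\Theta_ix^*\in\partial\psi_i(a_i^*)$, and

$$\|b-\Theta_ix^*\|\le4dR\max_k\|\Theta_{ik}\|\le\gamma B/2 .$$

The optimality condition therefore gives

$$(\gamma+c_1+c_2)\|a-a_i^*\|\le\|b-\Theta_ix^*\|+c_1\|a_i^*\|+c_2\|a'-a_i^*\|\le(\gamma+c_1+c_2)\frac B2 .$$

So the iterates stay in $\mathcal Z$, and the gaps may be computed over $\mathcal Z$.

Use the seminorm $|u|^2=\|x\|^2/R^2+\|\alpha\|^2/Q$, with dual norm $|\cdot|_*$ on the $(x,\alpha)$ components. On $\mathcal Z$,

$$0\le\omega\le1,\qquad|u'-u|\le3,\qquad V(u',u)\ge\tfrac12|u'-u|^2 .$$

The last bound follows from $\alpha_i'-\alpha_i=y_i'(a_i'-a_i)+(y_i'-y_i)a_i$ and Pinsker's inequality. The moment computation in Appendix B gives $\mathbb E|\hat Fu|_*^2\le\Lambda^2|u|^2$. Hence $|Fu|_*\le\Lambda|u|$, and $|\hat Fu|_*\le\sqrt{nd}\,\Lambda|u|$ for every sample.

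**Step 2: one stage.** Fix a stage. The minimax theorem on the compact convex set $\mathcal Z$ gives a saddle point $u^*$, meaning that

$$\Gamma(u):=\Psi_\lambda(u)-\Psi_\lambda(u^*)+\langle Fu^*,u-u^*\rangle\ge0\quad\text{on }\mathcal Z.$$

Write $V_t=V(u^*,u_t)$ and

$$e_t=F(u_0-u^*)+\hat F(u_t-u_0)=\hat F(u_t-u^*)-(\hat F-F)(u_0-u^*).$$

The objective of a step is a convex function plus $\lambda(N+1)\omega$. Its value at $u^*$ therefore exceeds its minimum by at least $\lambda(N+1)V_{t+1}$. Rearranging,

$$\Gamma(u_{t+1})+\lambda(N+1)V_{t+1}\le\lambda NV_t+\langle e_t,u^*-u_{t+1}\rangle-\lambda NV(u_{t+1},u_t).\tag{6}$$

By Young's inequality, the last two terms total at most $\langle e_t,u^*-u_t\rangle+|e_t|_*^2/(2\lambda N)$. Given the past, this inner product has mean zero by skew-symmetry, and $|e_t|_*^2$ has mean at most $4\Lambda^2(V_t+V_0)$. Hence, conditionally on $u_0$,

$$\mathbb E\big[\Gamma(u_{t+1})/\lambda+(N+1)V_{t+1}\big]\le\big(N+\tfrac1{12}\big)\mathbb EV_t+\tfrac1{12}V_0 .$$

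Induction gives

$$\mathbb EV_t\le\Big(\tfrac1{11}+\tfrac{10}{11}e^{-11t/(12(N+1))}\Big)V_0 .$$

Consequently $\mathbb EV_T\le V_0/2$ and $\mathbb E\Gamma(u_T)\le\lambda(N+1)V_0$. Skew-symmetry also gives

$$\mathrm{Gap}_\lambda(u)=\max_{u'\in\mathcal Z}\{\Gamma(u)-\Gamma(u')+\langle F(u'-u^*),u-u^*\rangle\}\le\Gamma(u)+\lambda\sqrt{NV(u^*,u)} .$$

Suppose the stage starts with $V(u^*,\cdot)\le W$, and let $\chi_j=2^{1-j}(N+1)W$. If epochs are run without stopping, then after $j\ge1$ of them $\mathbb E\,\mathrm{Gap}_\lambda\le\lambda(\chi_j+\sqrt{\chi_j})$. By Markov's inequality, epoch $j+1$ is needed with probability at most $\min\{1,\sqrt{\chi_j}\}$. The stage thus has $O(\log(2+(N+1)W))$ epochs in expectation.

**Step 3: the warm start.** Keep the same $u^*$ and $\Gamma$. A step in an earlier stage, with parameters $\lambda'>\lambda$ and $N'$, satisfies (6) with these parameters and one extra term on the right:

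$$(\lambda'-\lambda)(\omega(u^*)-\omega(u_{t+1}))\le\lambda'.$$

Since $|e_t|_*\le6\sqrt{nd}\,\Lambda$, every such step satisfies

$$(N'+1)V_{t+1}\le N'V_t+1+18\sqrt{nd}\,\Lambda/\lambda .$$

Also $V(u^*,u^{\rm in})\le4+\ln(1/\min_i y_i^{\rm in})$. By induction we may take the deterministic value

$$W=4+\ln(1/\min_i y_i^{\rm in})+18\sqrt{nd}\,\Lambda/\lambda .$$

**Step 4: summation.** A stage that ends without returning has $\mathrm{Gap}_0\le\mathrm{Gap}_\lambda+\lambda\le3\lambda$. By Appendix C, the oracle returns once $\mathrm{Gap}_0\le\delta=(1-1/\theta)z$. Every executed stage therefore has $\lambda>\delta/8$. There are $O(\log(2+\zeta_0/\delta))$ such stages, each with $N=O(\Lambda^2/\delta^2)$.

An epoch costs $O(nd+(n+d)N)$, so the expected total cost is

$$\tilde O\big(nd+(n+d)R^2Q\|A\|_{\max}^2/\delta^2\big).\qquad∎$$
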